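# The price of redundant computations in partially asynchronous cost approximation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partially asynchronous cost approximation when up to $R\ge2$ processors work on the same variable component at once, each from its own outdated information. Let $N$ be the number of components, $P\ge R$ the asynchronism bound, $\ell\in(0,1)$ the relaxation step length, $M$ the Lipschitz modulus of the gradient, and $m$ the strong monotonicity modulus of the Lipschitz continuous cost approximating mappings. For objectives that are bounded from below, we show that all accumulation points are stationary if
$$\frac{\ell M}{m}\le\frac{(1-\ell)^{R/2}}{11\sqrt N\,P}.$$
This condition is optimal up to an absolute constant when $N\ge4$, $P\ge2R$, and either $R$ is even or $\ell\le1/2$. The exponential dependence on $R$ is unavoidable for every positive definite quadratic whose Hessian $A$ has unit diagonal and satisfies $\rho(|I-A|)>1$. It is also unavoidable for nonconvex problems with a single component. In particular, Patriksson's step length bound, which is inversely proportional to $P$, does not extend to this redundant algorithm.

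**Keywords:** Cartesian product sets, cost approximation, partially asynchronous algorithms, redundant computations, step length bounds, chaotic relaxation

## 1. Introduction

A parallel decomposition algorithm often has more processors at its disposal than the problem has components. One way to employ them is to let several processors solve subproblems for the same component, and to merge each solution into the current iterate when it arrives. Üresin and Dubois [12] call such computations *redundant*.

The cost approximation (CA) algorithms of Patriksson [8] seem well suited to this, since their updating step is a convex combination and preserves feasibility however old the subproblem solution is. The asynchronous convergence theorem of [8] is stated without a non-redundancy condition, and the final section of that paper names redundant computations as an extension. The present paper determines how far this extension can go.

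A CA algorithm can be damped by shortening the relaxation step or by making the cost approximation more strongly monotone. In the bound of [8] the two devices are interchangeable. We show that under redundancy they differ by an exponential factor.

### 1.1. The problem under study

Let $\mathcal C=\{1,\dots,N\}$ and $X=\prod_{i\in\mathcal C}X_i$, with each $X_i\subseteq\Re^{n_i}$ nonempty, closed and convex. The problem is

[CDP]
$$\underset{x\in X}{\text{minimize}}\ f(x),$$

where $f$ is continuously differentiable. Its set of stationary points is
$$\Omega=\{x^*\in X\mid \nabla f(x^*)^{\rm T}(x-x^*)\ge0,\ \forall x\in X\}.$$

Norms are Euclidean. For a matrix $B$, we write $|B|$ for the matrix of absolute values of its entries, $B^\pm=(|B|\pm B)/2$, and $\rho(B)$ for its spectral radius. The vector of ones is $\mathbf 1$.

### 1.2. The cost approximation algorithm with redundant computations

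We use the computing model of [1, Chap. 7] and [8, Sec. 4.1]. Let $x(t)=x^0\in X$ for $t\le0$. Component $i$ is updated at the instants in a set $\mathcal T^i$ of nonnegative integers. The processor that delivers the update at $t\in\mathcal T^i$ knows the vector $x^i(t)$ with components
$$x^i_j(t)=x_j(\tau^i_j(t)),\qquad 0\le\tau^i_j(t)\le t,\qquad j\in\mathcal C.$$
It solves the CA subproblem at this vector. That is, given a mapping $\Phi_i^t:X_i\to\Re^{n_i}$, it finds $y_i(t)\in X_i$ such that
$$[\Phi^t_i(y_i(t))+\nabla_if(x^i(t))-\Phi^t_i(x^i_i(t))]^{\rm T}(y_i-y_i(t))\ge0,\qquad\forall y_i\in X_i. \tag{1}$$
The solution is merged by the relaxation step
$$x_i(t+1)=x_i(t)+\ell\,(y_i(t)-x_i(t)),\qquad t\in\mathcal T^i. \tag{2}$$
For $t\notin\mathcal T^i$, we let $x_i(t+1)=x_i(t)$. Unless otherwise stated,
$$0<\ell<1,\qquad q=1-\ell.$$
The choice $\Phi_i^t(x_i)=x_i/\gamma$ gives the *gradient projection instance with parameter* $\gamma>0$.

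ASSUMPTION 1 (Problem and mappings) *The function $f$ is bounded from below on $X$, and $\nabla f$ is Lipschitz continuous on $X$ with modulus $M$. The mappings $\Phi^t_i$ are strongly monotone with a common modulus $m>0$, and Lipschitz continuous with a common modulus.*

We say that the update $t\in\mathcal T^i$ is *in progress* at the instant $s$ if $\tau^i_i(t)\le s\le t$.

ASSUMPTION 2 (Partial asynchronism with redundancy $R$) *There are integers $2\le R\le P$ such that, for all $i,j\in\mathcal C$,*

(i) *any $P$ consecutive nonnegative integers include an element of $\mathcal T^i$;*

(ii) *$t-\tau^i_j(t)\le P-1$ for all $t\in\mathcal T^i$;*

(iii) *at any instant, at most $R$ updates of component $i$ are in progress.*

For $R=P$, condition (iii) follows from (ii), and we recover Assumption 4 of [8]. The excluded value $R=1$ forces $x^i_i(t)=x_i(t)$, and is the non-redundant case.

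*Definition 1* (Critical ratio) The number $\theta^*(\ell,R,P,N)$ is the supremum of all $\theta$ with the following property: whenever Assumptions 1 and 2 hold for a problem with $N$ components and $\ell M/m\le\theta$, every accumulation point of $\{x(t)\}$ lies in $\Omega$.

### 1.3. Scope and preview

Theorem 14 of [8] asserts that accumulation points are stationary under conditions (i) and (ii), provided that $\ell\le1$ and
$$\frac{\ell M}{m}<\frac{2}{1+(N+1)P}. \tag{3}$$
The subproblem is not written out in that section of [8]. The proof uses a descent inequality for $y_i(t)-x_i(t)$, which is valid when $x^i_i(t)=x_i(t)$. It is also valid if the last term in brackets in (1) is evaluated at $x_i(t)$, but then a processor must know in advance the value that the component will have on delivery. Our results do not contradict the theorem under either of these readings. They concern the algorithm (1)–(2), in which a processor uses only what it knows.

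Our main result (Theorem 5) is that
$$\frac{(1-\ell)^{R/2}}{11\sqrt N\,P}\ \le\ \theta^*(\ell,R,P,N)\ \le\ \frac{80\,(1-\ell)^{\lfloor R/2\rfloor}}{\sqrt N\,(P-R+1)}. \tag{4}$$
The first inequality always holds. The second holds if $N\ge4$ or $(1-\ell)^{\lfloor R/2\rfloor}\le1/7$.

The non-redundant case has been studied extensively. Tseng [9] proves linear convergence of gradient projection under an error bound, and Cannelli et al. [2] do so for strongly convex surrogate functions. Zhou et al. [14] validate proximal gradient steps of order $1/(M\sqrt N P)$, and Ubl and Hale [11] allow individual step lengths. In all of these works a processor knows the current value of its own component. The lower bounds of Cheung, Cole and Tao [4] concern coordinate descent in which an increment is applied to the current value.

Overlapping processors that average their copies are treated, for unconstrained problems and sufficiently small steps, by Tsitsiklis, Bertsekas and Athans [10]. The merging rule (2) is also used in asynchronous federated learning [13]. For averaging algorithms alone, convergence time bounds that are exponential in the delay are given in [6], and exponentially slow examples on time-varying graphs in [7]. We know of no earlier matching bounds for (1)–(2).

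Section 2 proves convergence. Section 3 constructs the examples. Section 4 combines the two and discusses the choice of parameters, and Section 5 lists what remains open.

## 2. Convergence of the redundant algorithm

For $t\in\mathcal T^i$, let $u_i(t)=y_i(t)-x^i_i(t)$. For $t\notin\mathcal T^i$, let $u_i(t)=0$ and $x^i(t)=x(t)$. Choosing $y_i=x^i_i(t)$ in (1) gives
$$\nabla_if(x^i(t))^{\rm T}u_i(t)\le-m\|u_i(t)\|^2, \tag{5}$$
while (2) becomes
$$x_i(t+1)=q\,x_i(t)+\ell\,x_i(\tau^i_i(t))+\ell\,u_i(t),\qquad t\in\mathcal T^i. \tag{6}$$
An update thus consists of a step along $u_i(t)$ and an averaging with an old value. We first study the averaging.

### 2.1. The averaging recursion

In this and the next subsection we fix a component and omit its index. Assumption 2 is in force. Consider the scalar recursion
$$g(t+1)=\begin{cases}q\,g(t)+\ell\,g(\tau(t)),&t\in\mathcal T,\\ g(t),&t\notin\mathcal T.\end{cases} \tag{7}$$

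LEMMA 1 (Retention of a level) *Let $g$ satisfy (7) for $t\ge a$, and let $g(t)\ge0$ for $t\ge a-P+1$. Suppose that $g(a)\ge c\ge0$. Let $k$ be the number of updates $t\in\mathcal T$ with $\tau(t)<a\le t$ and $g(\tau(t))<c$. Then $g(t)\ge q^kc$ for all $t\ge a$.*

**Proof:** Call these $k$ updates exceptional, and let $k(t)$ be the number of them that precede $t$. We show by induction that $g(t)\ge q^{k(t)}c$ for $t\ge a$. This holds at $t=a$, and is preserved when $t\notin\mathcal T$.

If $t$ is exceptional, then $g(t+1)\ge qg(t)$ and $k(t+1)=k(t)+1$. If $t\in\mathcal T$ is not exceptional, then either $g(\tau(t))\ge c$, or $\tau(t)\ge a$ and the induction hypothesis applies at $\tau(t)$. In both cases $g(\tau(t))\ge q^{k(t)}c$, and so $g(t+1)\ge q^{k(t)}c$. ■

For $s\ge0$, define the *impulse response* $g_s$ by $g_s(t)=0$ for $t\le s$, $g_s(s+1)=1$, and (7) for $t\ge s+1$. For $t>s$, let $\omega_s(t)$ be the difference between the largest and the smallest value of $g_s$ on $\{t-P+1,\dots,t\}$.

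The next lemma is the key estimate. It states that an impulse can cause a long disagreement only if it has a correspondingly large effect on the limit.

LEMMA 2 (Total oscillation of an impulse response) *The sequence $\{\omega_s(t)\}_{t>s}$ is nonincreasing, $\{g_s(t)\}$ converges to a number $\pi_s\in[q^R,1]$, and*
$$\sum_{t>s}\omega_s(t)\le5Pq^{-R/2}\sqrt{\pi_s}. \tag{8}$$

**Proof:** Shift time so that $s+1=0$, and omit the index $s$. Each value $g(t+1)$, $t\ge0$, is a convex combination of the preceding $P$ values. Hence the maximum over the last $P$ instants is nonincreasing, the minimum is nondecreasing, and $\omega$ is nonincreasing.

For $k\ge0$, let $U_k$ and $L_k$ be the maximum and the minimum of $g$ on
$$W_k=\{(k-1)P+1,\dots,kP\}.$$
Then $U_0=1$, $L_0=0$ and $\omega(kP)=U_k-L_k$. All values of $g$ from the beginning of $W_k$ onwards lie in $[L_k,U_k]$. We claim that
$$(L_{k+1}-L_{k-1})(U_{k-1}-U_{k+1})\ge\tfrac14q^R\,\omega(kP)^2,\qquad k\ge1. \tag{9}$$

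We may assume that $\omega(kP)>0$. Let $c=(U_k+L_k)/2$. There are consecutive instants $a,a+1\in W_k$ such that $g>c$ at one of them, denoted $a_+$, and $g\le c$ at the other, denoted $a_-$.

Among the updates $t$ in progress at $a$, let $k_-$ have $g(\tau(t))<c$, and let $k_+$ have $g(\tau(t))>c$. Then $k_-+k_+\le R$. Note that every update with $\tau(t)<a\le t$, and every update with $\tau(t)<a+1\le t$, is in progress at $a$.

The sequences $g-L_{k-1}$ and $U_{k-1}-g$ satisfy (7) for $t\ge a$, and are nonnegative from $a-P+1$ onwards. Apply Lemma 1 to the first at the instant $a_+$ with the level $c-L_{k-1}$, and to the second at $a_-$ with the level $U_{k-1}-c$. Both levels are at least $\omega(kP)/2$, and $W_{k+1}$ lies after $a+1$. Therefore
$$L_{k+1}-L_{k-1}\ge\tfrac12q^{k_-}\omega(kP),\qquad U_{k-1}-U_{k+1}\ge\tfrac12q^{k_+}\omega(kP).$$
Multiplying these inequalities proves (9).

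The left-hand side of (9) tends to zero, so $\{L_k\}$ and $\{U_k\}$ have a common limit $\pi$, which is the limit of $g$. Summed over $k\ge1$, the two factors in (9) give at most $2\pi$ and $2(1-\pi)$, respectively. By the Cauchy–Schwarz inequality,
$$\sum_{k\ge1}\omega(kP)\le4q^{-R/2}\sqrt{\pi(1-\pi)}.$$
Lemma 1 with $a=0$ and $c=1$ gives $\pi\ge q^R$, whence $\omega(0)=1\le q^{-R/2}\sqrt\pi$. Finally, $\sum_{t\ge0}\omega(t)\le P\sum_{k\ge0}\omega(kP)$ by monotonicity, and (8) follows. ■

### 2.2. The averaged iterate

By (6) and linearity,
$$x(t)=x^0+\ell\sum_{s\ge0}g_s(t)u(s), \tag{10}$$
where the terms with $s\ge t$ vanish. Following the idea of [10], we introduce the point on which the component would settle if all further directions $u(s)$ were zero, together with its distance to the recent iterates:
$$z(t)=x^0+\ell\sum_{0\le s<t}\pi_su(s),\qquad e(t)=\max_{t-P<t'\le t}\|x(t')-z(t)\|. \tag{11}$$

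We use the discrete maximal theorem of Hardy and Littlewood [5]. It states that if $\{c_t\}$ is a nonnegative sequence and $c_s^*=\sup_{n\ge1}n^{-1}\sum_{t=s+1}^{s+n}c_t$, then
$$\sum_s(c^*_s)^2\le4\sum_tc_t^2. \tag{12}$$

LEMMA 3 (Properties of the averaged iterate) *We have $z(t)\in X_i$ for all $t\ge0$. Further, for every $T\ge1$,*
$$\sum_{t=0}^{T-1}e(t)^2\le\left(10\,\ell Pq^{-R/2}\right)^2\sum_{s=0}^{T-1}\pi_s\|u(s)\|^2. \tag{13}$$

**Proof:** Replace $u(s)$ by zero for $s\ge t$ in (10). The resulting sequence agrees with $x$ up to the instant $t$, continues by convex combinations, and converges to $z(t)$. Hence $z(t)\in X_i$.

For $s<t$, the limit $\pi_s$ lies between the extreme values of $g_s$ on $\{t-P+1,\dots,t\}$. Thus (10) and (11) give
$$e(t)\le\ell\sum_{0\le s<t}\omega_s(t)\|u(s)\|.$$

Let $c_t=e(t)$ for $0\le t<T$, and $c_t=0$ otherwise. The sequence $\omega_s$ is nonincreasing and tends to zero, so it is a nonnegative combination of indicator functions of the sets $\{s+1,\dots,s+n\}$. Consequently,
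$$\sum_{t>s}\omega_s(t)c_t\le c^*_s\sum_{t>s}\omega_s(t).$$
Using (8), the Cauchy–Schwarz inequality and (12), we obtain
$$\begin{aligned}\sum_tc_t^2&\le\ell\sum_{s<T}\|u(s)\|\sum_{t>s}\omega_s(t)c_t\le5\,\ell Pq^{-R/2}\sum_{s<T}\sqrt{\pi_s}\,\|u(s)\|\,c_s^*\\&\le10\,\ell Pq^{-R/2}\Big(\sum_{s<T}\pi_s\|u(s)\|^2\Big)^{1/2}\Big(\sum_tc_t^2\Big)^{1/2}.\end{aligned}$$
This is (13). ■

### 2.3. Convergence under a fixed step length

We restore the component index, and write $\pi^i_s$, $z_i(t)$ and $e_i(t)$. Let $\Lambda$ be any constant such that
$$\sum_{i\in\mathcal C}\|\nabla_if(x^i)-\nabla_if(x)\|^2\le\Lambda^2\sum_{j\in\mathcal C}\max_{i\in\mathcal C}\|x^i_j-x_j\|^2 \tag{14}$$
for all $x,x^1,\dots,x^N\in X$. The value $\Lambda=\sqrt N M$ always qualifies. If the components are scalar and $f$ is quadratic with Hessian $A$, then $\Lambda=\rho(|A|)$ qualifies as well.

THEOREM 1 (Convergence of the redundant CA algorithm) *Let Assumptions 1 and 2 hold, and suppose that*
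$$\ell<\frac{2m}{M+20\,\Lambda P(1-\ell)^{-R/2}}. \tag{15}$$
*Then every accumulation point of $\{x(t)\}$ lies in $\Omega$. If the set $\{x\in X\mid f(x)\le f(x^0)\}$ is bounded, then $\{x(t)\}$ is bounded and its distance to $\Omega$ tends to zero.*

**Proof:** Let
$$V(t)=\sum_{i\in\mathcal C}\pi^i_t\|u_i(t)\|^2,\qquad E(t)=\sum_{i\in\mathcal C}e_i(t)^2.$$
We have $z(t)\in X$, $z(0)=x^0$, and $z_i(t+1)-z_i(t)=\ell\pi^i_tu_i(t)$ with $0<\pi^i_t\le1$. The Lipschitz continuity of $\nabla f$, followed by (5) and (14), yields
$$\begin{aligned}f(z(t+1))-f(z(t))&\le\ell\sum_{i\in\mathcal C}\pi^i_t\nabla_if(z(t))^{\rm T}u_i(t)+\tfrac12M\ell^2V(t)\\&\le-\ell mV(t)+\ell\Lambda\sqrt{V(t)E(t)}+\tfrac12M\ell^2V(t).\end{aligned}$$
Sum over $t<T$, and apply the Cauchy–Schwarz inequality and (13). The result is
$$f(z(T))-f(x^0)\le-\ell\Big[m-\tfrac12\ell M-10\,\ell\Lambda Pq^{-R/2}\Big]\sum_{t<T}V(t). \tag{16}$$
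The bracket is positive by (15). Since $f$ is bounded from below, $\sum_tV(t)<\infty$. It follows from $\pi^i_t\ge q^R$ that $\{u_i(t)\}\to0$, and from (13) that $\{e_i(t)\}\to0$.

Let $\{x(t_k)\}\to x^\infty$, and fix $i\in\mathcal C$. Choose $s_k\in\mathcal T^i$ with $t_k\le s_k<t_k+P$. Both $t_k$ and $\tau^i_j(s_k)$ lie in $\{s_k-P+1,\dots,s_k\}$, so
$$\|x^i_j(s_k)-x_j(t_k)\|\le2e_j(s_k),\qquad j\in\mathcal C.$$
Hence $\{x^i(s_k)\}\to x^\infty$ and $\{y_i(s_k)\}\to x_i^\infty$. By Lipschitz continuity, the difference of the two values of $\Phi_i^{s_k}$ in (1) tends to zero. In the limit,
$$\nabla_if(x^\infty)^{\rm T}(y_i-x_i^\infty)\ge0,\qquad\forall y_i\in X_i.$$
As $i$ was arbitrary, $x^\infty\in\Omega$.

Finally, (16) gives $f(z(T))\le f(x^0)$ for all $T$, and $\{x(t)-z(t)\}\to0$. This proves the last statement. ■

*Remark.* The descent argument is the standard one of [1, 8], applied to $z(t)$ in place of $x(t)$. The new ingredient is the factor $\sqrt{\pi_s}$ in (8), which matches the weights in $V(t)$. Bounding the oscillations and the weights separately would give $q^{-R}$ in (15).

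## 3. Divergence of the redundant algorithm

### 3.1. A schedule with two teams

Throughout this section, let
$$h=\lfloor R/2\rfloor,\quad H=\lfloor P/2\rfloor,\quad p=H-h,\quad\varepsilon=q^h,\quad D=p+\frac{1-\varepsilon}{\ell}.$$
Since $(1-\varepsilon)/\ell=1+q+\dots+q^{h-1}\ge1$, we have
$$D\ge p+1\ge\tfrac12(P-R+1). \tag{17}$$

Every component is updated at every instant. *Phase* $k\ge0$ consists of the updates at $t=kH+r$, $0\le r<H$. We let
$$\tau^i_i(kH+r)=\begin{cases}(k-1)H,&r<h,\\ kH+r,&r\ge h.\end{cases} \tag{18}$$
For $j\ne i$, the value $\tau^i_j(kH+r)$ will be either $(k-1)H$ or $kH$. In phase $0$ the instant $-H$ is to be read as $0$, which changes nothing since $x(-H)=x(0)$.

No delay exceeds $2H-1\le P-1$. At an instant of phase $k$, the updates in progress are the first $h$ of phase $k+1$ and at most $h$ of phase $k$. Hence Assumption 2 holds.

The schedule can be carried out by two teams of $h$ processors per component, which take turns. At the end of its phase, a team copies the component. In its next phase each member delivers one solution, after which one member performs $p$ further updates with the current value of the component.

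### 3.2. Strictly convex quadratic problems

Let the components be scalar, and let
$$X=\Re^N,\qquad f(x)=\tfrac12x^{\rm T}Ax,\qquad A=I-B,\qquad\rho=\rho(|B|), \tag{19}$$
where $A$ is symmetric and positive definite with unit diagonal. We consider the gradient projection instance, for which $m=1/\gamma$. The value $\gamma=1$ gives the Jacobi subproblem, and smaller values give its proximal regularizations.

Define
$$\psi(\gamma)=(1-\ell\gamma)^{-p}-1+(1-\varepsilon)\gamma,\qquad\gamma\in\Gamma,$$
where $\Gamma=(0,1/\ell)$ if $p\ge1$. If $p=0$, we let $\Gamma=(0,\infty)$ and interpret the power as $1$. The function $\psi$ increases continuously from $0$ to $\infty$, and $\psi(\gamma)\ge\ell\gamma D$ by Bernoulli's inequality. If $\rho>1$, there is therefore a unique $\gamma_0\in\Gamma$ with
$$(\rho-1)\psi(\gamma_0)=2\varepsilon,\qquad\text{and}\qquad\ell\gamma_0\le\frac{2\varepsilon}{(\rho-1)D}. \tag{20}$$

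THEOREM 2 (Divergence on quadratic problems with $\rho>1$) *Consider (19) with $\rho>1$. Complete the schedule (18) by letting, for $j\ne i$, $\tau^i_j(kH+r)=(k-1)H$ if $B_{ij}>0$, and $\tau^i_j(kH+r)=kH$ otherwise. Let $\gamma\in\Gamma$ and $\gamma>\gamma_0$. Then $\|x(t)\|$ grows geometrically along a subsequence, for every $x^0$ outside a hyperplane.*

**Proof:** Let $a_k=x(kH)$, so that $a_{-1}=a_0=x^0$, and let $b_k=B^+a_{k-1}-B^-a_k$. During phase $k$, the subproblem solutions satisfy
$$y_i(t)-(b_k)_i=(1-\gamma)\big(x^i_i(t)-(b_k)_i\big).$$
The first $h$ updates all relax towards the same point, so
$$x(kH+h)-b_k=\varepsilon(a_k-b_k)+(1-\varepsilon)(1-\gamma)(a_{k-1}-b_k).$$
Each of the remaining $p$ updates multiplies $x(t)-b_k$ by $1-\ell\gamma$. Put
$$G=(1-\ell\gamma)^p,\qquad\alpha_0=G\varepsilon,\qquad\alpha_1=G(1-\varepsilon)(1-\gamma),$$
and $w=1-\alpha_0-\alpha_1=G\psi(\gamma)>0$. Then
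$$a_{k+1}=C_0a_k+C_1a_{k-1},\qquad C_0=\alpha_0I-wB^-,\qquad C_1=\alpha_1I+wB^+. \tag{21}$$

The symmetric matrices $Q(\lambda)=\lambda^2I-\lambda C_0-C_1$ satisfy
$$Q(1)=wA,\qquad Q(-1)=(2\alpha_0+w)I-w|B|. \tag{22}$$
By the Perron–Frobenius theorem, the smallest eigenvalue of $Q(-1)$ is
$$G\,[2\varepsilon-(\rho-1)\psi(\gamma)],$$
which is negative for $\gamma>\gamma_0$. On the other hand, $Q(\lambda)$ is positive definite for large negative $\lambda$. So there are $\lambda<-1$ and $v\ne0$ with $Q(\lambda)v=0$.

Let $J_k=v^{\rm T}(\lambda a_k+C_1a_{k-1})$. By (21),
$$J_{k+1}=v^{\rm T}\big[(\lambda C_0+C_1)a_k+\lambda C_1a_{k-1}\big]=\lambda J_k,$$
and $J_0=v^{\rm T}(\lambda I+C_1)x^0$. It remains to check that $(\lambda I+C_1)v\ne0$.

If $C_1v=-\lambda v$, then $Q(\lambda)v=0$ gives $C_0v=(\lambda+1)v$, and hence $Q(1)v=0$. This is impossible by (22), since $A$ is positive definite. ■

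*Remark.* The device of choosing delays according to the signs of the entries of $B$ goes back to Chazan and Miranker [3]. The proof applies also to $\ell=1$, with $\varepsilon=\gamma_0=0$, and is then essentially their divergence result.

The condition $\rho>1$ cannot be dropped. If $\rho<1$ and $\gamma\le1$, then the subproblem map contracts a weighted maximum norm, and the iteration converges under every admissible schedule by the classical argument [3], [1, Chap. 6].

### 3.3. Limit cycles

An unbounded sequence need not have accumulation points. We next give a bounded example, with $\rho$ of order $\sqrt N$.

THEOREM 3 (Cycling on a well-conditioned quadratic problem) *Let $N\ge4$. There are a problem (19) whose Hessian has its eigenvalues in $[1/2,5/2]$, a starting point, a schedule satisfying Assumption 2, and a parameter $\gamma$ with*
$$\tfrac52\,\ell\gamma\le\frac{40\,\varepsilon}{\sqrt N\,D},$$
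*such that $\{x(t)\}$ is bounded and has a nonstationary accumulation point.*

**Proof:** Choose $\nu=2^d\ge2$ with $\nu^2\le N<4\nu^2$. It suffices to use $\nu^2$ components. Each remaining component is given the cost $x_i^2/2$ and the starting value $0$, where it stays.

Let $\sigma=(1,1,-1,-1)^{\rm T}$, and let $S$ be the $d$-th Kronecker power of the Hadamard matrix $2I-\sigma\sigma^{\rm T}$. Then $S$ is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $S^2=\nu^2I$ and $S\mathbf 1=\nu\mathbf 1$. Put
$$B=\frac{S-I}{2(\nu-1)}.$$
The eigenvalues of $A=I-B$ are $\frac12$ and $1+\frac{\nu+1}{2(\nu-1)}\le\frac52$. Moreover,
$$A\mathbf 1=\tfrac12\mathbf 1,\qquad|B|\mathbf 1=\rho\mathbf 1,\qquad\rho=\tfrac12(\nu+1).$$
Take $\gamma=\gamma_0$, $x^0=\mathbf 1$, and the schedule of Theorem 2. Since $\rho-1\ge\nu/4>\sqrt N/8$, the bound on $\gamma$ follows from (20).

The relations (21) and (22) hold for every $\gamma\in\Gamma$. The vector $\mathbf 1$ is an eigenvector of both $B^+$ and $B^-$. Hence $a_k=\xi_k\mathbf 1$, where $\{\xi_k\}$ obeys a second-order recursion whose characteristic polynomial $\chi$ is given by $Q(\lambda)\mathbf 1=\chi(\lambda)\mathbf 1$. By (20) and (22),
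$$\chi(-1)=0,\qquad\chi(1)=\frac w2,\qquad w=\frac{4G\varepsilon}{\nu-1}\in(0,4).$$
The second root of $\chi$ is thus $\lambda_+=1-w/4\in(0,1)$, and
$$\xi_k=c\,(-1)^k+c'\lambda_+^k,\qquad k\ge-1.$$
The initial values $\xi_{-1}=\xi_0=1$ force $c\ne0$.

For each $r$, the iterate $x(kH+r)$ is a fixed linear function of $(a_k,a_{k-1})$, so $\{x(t)\}$ is bounded. It accumulates at $\pm c\mathbf 1$, whereas $\Omega=\{0\}$. ■

*Example.* Let $N=4$, $R=P=16$ and $\ell=1/2$. The construction gives
$$A=\tfrac12(I+\sigma\sigma^{\rm T}),\qquad M=\tfrac52,\qquad\gamma_0=\tfrac4{255}.$$
Then $\ell M/m=1/51<2/81$, so (3) holds. Nevertheless, the iterates approach the cycle through the points
$$\pm c\,\frac{2^{9-r}-257}{255}\,\mathbf 1,\qquad r=0,\dots,7,$$
none of which is stationary. Replacing $\Re^4$ by a sufficiently large box does not alter the iterates.

### 3.4. A single component

In the preceding examples a processor combines components of different ages. For nonconvex problems this is not needed: the exponential restriction appears even when every subproblem is set up at a genuine earlier iterate.

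THEOREM 4 (Cycling with one component) *Let $N=1$, $\varepsilon\le1/7$ and $6\varepsilon/(\ell D)\le\gamma\le1$. There are a rectangle $X\subset\Re^2$, a smooth function $f$ whose gradient has Lipschitz modulus $M=2$ on $X$, and a starting point, such that the gradient projection instance with the schedule (18) has a nonstationary accumulation point.*

The interval for $\gamma$ is nonempty, since $\ell D\ge1-\varepsilon\ge6\varepsilon$.

**Proof:** Let $\phi$ be a smooth function with $\phi(q^H)=1$ that vanishes outside $(q^{H+1},q^{H-1})$. Write $x=(\xi,\eta)$, and let
$$X=[-1,1]\times[0,K],\qquad x^0=(1,K),$$
$$f(\xi,\eta)=-\tfrac12\xi^2+\frac3\gamma\,\xi\,\phi(\eta/K)+\Big(\frac K\gamma+1\Big)\eta.$$
Choose $K$ so large that, on $X$, the middle term has a Hessian of norm at most $1$ and an $\eta$-derivative of modulus at most $1$. Then $M=2$ is a valid modulus, and $\partial f/\partial\eta\ge K/\gamma$.

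It follows that every subproblem solution has second coordinate $0$, so $\eta(t)=q^tK$. The subproblem at $x(t)$ has a solution whose first coordinate is $-1$ if $t=H$. For all other $t$, this coordinate is the projection of $(1+\gamma)\xi(t)$ onto $[-1,1]$. The iterate $x(H)$ is used only by the first $h$ updates of phase $2$. In particular, $\xi(t)=1$ for $t\le2H$.

Suppose that the first $h$ updates of some phase relax towards a first coordinate of at least $(1+\gamma)/2$. We claim that the phase ends with $\xi\ge1/2$. After these $h$ updates,
$$\xi\ge-\varepsilon+\tfrac12(1-\varepsilon)(1+\gamma)=\tfrac12-\tfrac32\varepsilon+\tfrac12(1-\varepsilon)\gamma\ge\tfrac14.$$
None of the remaining $p$ updates decreases $\xi$, and each increases it by $\ell\gamma\xi\ge\ell\gamma/4$ as long as $\xi<1/2$. If the phase ended below $1/2$, its final value would thus be at least
$$\tfrac12-\tfrac32\varepsilon+\tfrac14\ell\gamma D\ge\tfrac12,$$
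a contradiction. The claim also holds with the signs reversed.

Applying the claim to phase $2$, and then inductively to the later phases, we obtain
$$(-1)^k\xi(kH)\ge\tfrac12,\qquad k\ge2.$$
For $k\ge2$, the value $\xi((k+1)H)$ is a convex combination of points of $[-1,1]$ in which $\xi(kH)$, of opposite sign, has the weight $q^H$. Hence $|\xi((k+1)H)|\le1-q^H$.

There is therefore an accumulation point $(\xi,0)$ with $1/2\le|\xi|<1$. It is not stationary, since $\partial f/\partial\xi=-\xi\ne0$ there. ■

## 4. The range of admissible step lengths

### 4.1. Matching bounds

THEOREM 5 (The critical ratio) *Let $0<\ell<1$ and $2\le R\le P$. The first inequality in (4) holds for every $N$. If $N\ge4$ or $(1-\ell)^{\lfloor R/2\rfloor}\le1/7$, then*
$$\theta^*(\ell,R,P,N)\le\frac{40\,\varepsilon}{\sqrt N\,D}, \tag{23}$$
*and the second inequality in (4) holds. If in addition $P\ge2R$, and either $R$ is even or $\ell\le1/2$, then $\theta^*$ lies within absolute constant factors of*
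$$\frac{(1-\ell)^{R/2}}{\sqrt N\,P}.$$

**Proof:** If $\ell M/m\le q^{R/2}/(11\sqrt NP)$, then (15) holds with $\Lambda=\sqrt NM$, and Theorem 1 applies.

For $N\ge4$, (23) follows from Theorem 3 with $M=5/2$ and $m=1/\gamma$. For $N\le3$, use Theorem 4 with the smallest permitted $\gamma$, and add inactive components as in the proof of Theorem 3. This gives $\theta^*\le12\varepsilon/D$, which implies (23).

The second inequality in (4) now follows from (17). Under the additional conditions, $P-R+1\ge P/2$ and $q^{\lfloor R/2\rfloor}\le\sqrt2\,q^{R/2}$, which gives the last statement. ■

The same law governs individual quadratic problems.

COROLLARY 1 (Step lengths for a given quadratic problem) *Consider the gradient projection instance on (19), with $\rho>1$.*

(a) *The iterates converge to the minimizer, from every starting point and under every schedule satisfying Assumption 2, if*
$$\ell\gamma\le\frac{(1-\ell)^{R/2}}{11(\rho+1)P}.$$

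(b) *The iterates are unbounded, from almost every starting point and under some schedule satisfying Assumption 2, if*
$$\frac{4(1-\ell)^{\lfloor R/2\rfloor}}{(\rho-1)(P-R+1)}<\ell\gamma<1.$$

**Proof:** For (a), apply Theorem 1 with $M=\Lambda=\rho(|A|)=1+\rho$. For (b), combine Theorem 2 with (17) and (20). ■

### 4.2. Qualitative analysis

Condition (3) involves $\ell$ and $m$ only through their ratio. Theorem 5 separates the two parameters, and the quantity that does so is the product $\ell R$.

If $\ell\le1/R$, then $(1-\ell)^{R/2}\ge1/2$, and it suffices that
$$\frac{\ell M}{m}\le\frac1{22\sqrt N\,P}.$$
This is the order obtained without redundancy in [14]. With a short relaxation step, redundancy therefore costs at most a constant factor relative to that bound.

If instead $\ell$ is held fixed, then $m$ must grow exponentially with $R$. Under conditions (i) and (ii) alone we have $R=P$, and (4) gives, for every fixed $N$ and $\ell\in(0,1)$,
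$$\lim_{P\to\infty}\theta^*(\ell,P,P,N)^{1/P}=\sqrt{1-\ell}.$$
So no bound on $\ell M/m$ that is inversely polynomial in $P$ can take the place of (3) for the algorithm (1)–(2).

The restriction affects running times even when the schedule is benign. A synchronized run of gradient projection on $f(x)=\frac M2\|x\|^2$ multiplies the iterate by $1-\ell M/m$ at each instant. Parameters that are safe in the sense of Definition 1 thus need at least of the order of $1/\theta^*$ instants to halve the error. A redundant implementation that must tolerate every admissible schedule should therefore obtain its damping from $\ell$ first.

## 5. Concluding remarks

We have identified the factor $(1-\ell)^{R/2}$ as the worst-case price of redundancy. The exponent has the same origin in the convergence proof and in the examples. Two conflicting values of a component can both survive only if the updates in progress are divided between them, and one of the two groups then has at most $R/2$ members.

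Some gaps remain. For odd $R$ and $\ell$ close to $1$, our bounds differ by the additional factor $(1-\ell)^{-1/2}$. For $R\le P<2R$, they may differ by a factor of order $1+\ell R$, but not by more: the inequality $q^h\le1/(1+\ell h)$ gives $D\ge H/(1+\ell h)$ in (23). For $N\le3$, the upper bound is proved only when $(1-\ell)^{\lfloor R/2\rfloor}\le1/7$. Finally, the two parts of Corollary 1 separate as $\rho$ decreases to $1$.

Our examples use specially chosen periodic schedules. They do not rule out longer steps under random delays, or under protocols that tie the reading of a component to its updating.
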